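# Effective Sample Size and Optimal Design for Nonparametric Estimation of Joint Densities From Arbitrarily Positioned Spatial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the joint densities of a spatial process have been analyzed under particular asymptotic schemes for the sampling sites. In this article we determine the minimax mean squared error, up to constants, for every finite set of sites. The target is the joint density at $k$ distinct points, over a fixed range of configurations. The process is stationary, the density is Hölder smooth, and the dependence is bounded by power laws at short and at long distances, all exponents being known. A nugget effect and long memory are allowed but not required. The risk is governed by the capacity of the set of $k$-tuples of sites that nearly reproduce the target configuration, and it is attained by a kernel estimator with minimum-energy weights. An analogous result holds for nonlinear kriging of a bounded function of the process from $k-1$ neighbors. We deduce a necessary and sufficient condition on the sites for uniform consistency. When the short-distance exponent is less than the dimension of space, we also find the best rate attainable by any placement of $N$ sites. For $k\ge2$ this rate requires both an expanding domain and infill. With a nugget effect, its exponent stays bounded away from zero as $k$ grows, although the constants depend on $k$.

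KEY WORDS: Capacity; Curse of dimensionality; Expanding-domain infill asymptotics; Irregularly positioned spatial data; Minimax risk; Nonlinear kriging; Percolation.

## 1. INTRODUCTION

Joint densities are the starting point for nonlinear analysis of dependent data. For a time series or a lattice process they can be estimated because each configuration of sites occurs many times; see Tran (1990), Hallin, Lu, and Tran (2004), and Levina and Bickel (2006). At irregular sites a configuration may never recur. Lu and Tjøstheim (2014), following the treatment of covariances by Hall and Patil (1994), therefore proposed averaging over pairs of sites whose lag is close to the one of interest. They studied this estimator under domain-expanding infill (DEI) asymptotics, and they named nonlinear interpolation as a further goal.

A user, however, has one finite set of sites. It may consist of towns, transects, and isolated stations, and it belongs to no particular asymptotic scheme. The choice of scheme matters, since estimators that are consistent on an expanding domain may fail under infill (Lahiri 1996). Two questions underlie the debate about schemes. How much does a given set of sites reveal about the joint distributions? And where should the sites be placed?

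Partial answers exist for structured designs. For marginal densities in continuous time, see Castellana and Leadbetter (1986) and Bosq (1997), and for the choice of a sampling step, Blanke and Pumo (2003). Kurisu (2022) treated kernel regression under stochastic designs. Kartsioukas, Stoev, and Hsing (2023) obtained minimax rates for spectral densities on grids. Sparse-to-dense transitions for functional data (Cai and Yuan 2011) have recently been extended to spatially dependent curves by Dette and Hu (2026) and Hu and Dette (2026). These two articles bound the errors of specified mean and covariance estimators through effective sample sizes, the second allowing for pairs that share a site. Rates that depend on the local behavior of the design are known for regression with independent errors (Gaïffas 2005). The literature on spatial design is mainly parametric (e.g., Zimmerman 2006). We know of no matching upper and lower bounds for joint densities that hold for all designs.

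The purpose of this article is to supply them, for the Hölder classes of stationary fields with power-law bounds on dependence described in Section 3. We attach to each design an effective sample size, which is a capacity in the sense of potential theory. It determines the minimax risk for the $k$-point density, within constants that do not depend on the design. The main difficulty is the lower bound. The design is arbitrary, but the least favorable fields must be stationary, so they cannot be aligned with the sites. We construct fields whose $k$-point dependence is visible only when a random fractal set hits a copy of the target configuration. The information in the data is then bounded by hitting probabilities, and these by the capacity.

The comparison of hitting probabilities with capacity is due to Lyons (1992) for one tree; for products see Salisbury (1996) and Peres (1996). We prove the version we need by the martingale method presented in Khoshnevisan (2002). Bounding information on a tree by a conductance is an idea of Evans et al. (2000). Weighting clustered sites is a familiar device in geostatistics (Journel 1983). Our contribution is to show that a single capacity gives both sides of the statistical problem.

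One consequence concerns the planar setting with a nugget effect and twice differentiable densities. If the number of sites per unit area stays bounded, the root mean squared error for the $k$-point density is at least of order $N^{-2/(3k+2)}$. The best design, which is of DEI type, achieves $N^{-2k/(7k-2)}$. This is faster than $N^{-2/7}$ for every $k$.

The article is arranged as follows. Section 2 defines the effective sample size and the estimator, and Section 3 states the assumptions. Section 4 gives the minimax risk for an arbitrary design. Section 5 treats nonlinear kriging, and Section 6 the choice of design. All proofs are in Section 7.

## 2. METHODOLOGY

Let $\{Y(s):s\in\mathbb R^d\}$ be a real, strictly stationary process, observed on a nonrandom set $S$ of $N$ distinct sites. Throughout, $|\cdot|$ is the maximum norm. Fix $k\ge1$. For a tuple $u=(u_1,\dots,u_k)\in(\mathbb R^d)^k$, write $Y_u=(Y(u_1),\dots,Y(u_k))$ and call
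$$\bar u=(0,u_2-u_1,\dots,u_k-u_1)$$
its *shape*. Shapes form a space of dimension $m=d(k-1)$. Let $f(x;t)$ be the density of $Y_u$ when $\bar u=t$.

We estimate $f(x;t)$ for $x\in\mathcal X=[-1/2,1/2]^k$ and $t\in\mathcal T$. Here $\mathcal T$ is a closed cube of shapes with positive side (a single point if $k=1$), none of which has two coinciding points. We choose the unit of length so that $|t_i-t_j|\ge10$ for $i\ne j$ and $t\in\mathcal T$.

### 2.1 The Effective Sample Size of a Design

The near-copies of $t$ in the design are
$$\mathcal U(t,b)=\{u\in S^k:|\bar u-t|\le b\},\qquad 0<b\le1 .$$
Let $H\ge0$ and $\gamma>0$ be the exponents of short- and long-distance dependence, to be specified in Section 3. Put $\sigma(0)=0$, $\sigma(r)=r^H$ for $r>0$, and
$$g_h(r)=\frac1{h\vee\sigma(r)},\qquad \psi(r)=(1+r)^{-\gamma}.$$
For $\mathbf h=(h_1,\dots,h_k)\in(0,1]^k$ define
$$G(u,v)=1\{|u-v|\le1\}\prod_{j=1}^k g_{h_j}(|u_j-v_j|).$$
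The *local energy* and the *energy* of a probability vector $w$ on tuples are
$$\mathcal E_0(w)=\sum_{u,v}w_uw_vG(u,v),\qquad \mathcal E(w)=\mathcal E_0(w)+\sum_{u,v}w_uw_v\psi(|u_1-v_1|). \tag{2.1}$$
The *effective sample size* is the capacity
$$n(t;b,\mathbf h)=1\big/\min\{\mathcal E(w):w\text{ a probability vector on }\mathcal U(t,b)\}, \tag{2.2}$$
with $n=0$ if $\mathcal U(t,b)$ is empty. It is nondecreasing in $b$, in each $h_j$, and in $S$, and it is at most $N^k$.

Let $\alpha$ and $\beta$ be the smoothness of $f$ in $t$ and in $x$. An accuracy $\varepsilon\in(0,1]$ calls for the bandwidths
$$b=\varepsilon^{1/\alpha},\qquad h_1=\dots=h_k=h=\varepsilon^{1/\beta}. \tag{2.3}$$
Write $n_\varepsilon(t)$ for the resulting value of (2.2), and define
$$\varepsilon_S(t)=\inf\{\varepsilon\in(0,1]:\varepsilon^2n_\varepsilon(t)\ge1\},\qquad \varepsilon_S=\sup_{t\in\mathcal T}\varepsilon_S(t), \tag{2.4}$$
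where $\inf\emptyset=1$. Note that $\varepsilon_S(t)\ge N^{-k/2}$.

### 2.2 Estimating the Joint Density Functions

Given $\varepsilon$, let $w(t)$ attain the minimum in (2.2). With $K_h(y)=h^{-1}K(y/h)$, put
$$\tilde f(x;t)=\sum_{u\in\mathcal U(t,b)}w_u(t)\prod_{j=1}^kK_h(Y(u_j)-x_j). \tag{2.5}$$
For $k=2$ this has the form of the estimator of Lu and Tjøstheim (2014). Their weights depend only on the lag of a pair, whereas ours also depend on its position relative to the other pairs.

If $\alpha\le1$ or $k=1$, we take $\hat f=\tilde f$. Otherwise we correct the bias in $t$. Let $p=\lceil\alpha\rceil-1$. Choose a cube of side $C_0b$ inside $\mathcal T$ that contains $t$. Let $t^{(l)}$ be the $(p+1)^m$ nodes of its regular grid, and let $L_l$ be the tensor-product Lagrange polynomials. The matrix
$$\Pi_{ll'}=\sum_uw_u(t^{(l)})L_{l'}(\bar u)$$
differs from the identity by $O(1/C_0)$, because $|\bar u-t^{(l)}|\le b$. Fix $C_0=C_0(p,m)$ so that the difference has norm at most $1/2$. Solve $\sum_lA_l\Pi_{ll'}=L_{l'}(t)$ for the coefficients $A_l$, which are then bounded, and set
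$$\hat f(x;t)=\sum_lA_l\tilde f(x;t^{(l)}). \tag{2.6}$$
If $\varepsilon>1$, or if the cube does not fit in $\mathcal T$, we set $\hat f=0$.

## 3. ASSUMPTIONS AND NOTATION

Let $\mathcal T^+$ be the set of shapes within distance 1 of $\mathcal T$. Call $u$ *admissible* if $\bar u\in\mathcal T^+$. The points of an admissible tuple are at least 8 apart. The Hölder norm $C^\beta$ involves derivatives up to order $\lceil\beta\rceil-1$. Fix $\alpha,\beta,\gamma>0$, $H\ge0$, and $M\ge1$.

*Assumption (I)* (smoothness): For $t\in\mathcal T^+$, the $C^\beta([-1,1]^k)$ norm of $f(\cdot\,;t)$ is at most $M$. For $x\in[-1,1]^k$, the $C^\alpha(\mathcal T^+)$ norm of $f(x;\cdot)$ is at most $M$.

*Assumption (II)* (dependence): Let $u,v$ be admissible. Let $W$ be a product of $k$ intervals, possibly unbounded, and let $\ell_j>0$ be the smaller of 1 and the length of the $j$th interval.

(i) If $|u-v|\le1$, then
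$$P(Y_u\in W,\ Y_v\in W)\le M\prod_j\frac{\ell_j^2}{\ell_j\vee\sigma(|u_j-v_j|)}.$$

(ii) If $|u_1-v_1|\ge M$ and $|\Phi|\le1_W$, then
$$|\operatorname{cov}(\Phi(Y_u),\Phi(Y_v))|\le M|u_1-v_1|^{-\gamma}\prod_j\ell_j^2 .$$

*Assumption (III)* (kernel): $K$ is bounded and supported in $[-1/2,1/2]$, with $\int K=1$ and $\int y^iK(y)\,dy=0$ for integers $1\le i<\beta$.

There is no assumption on the sites. We write $\mathcal P$ for the class of stationary processes satisfying (I) and (II).

Assumption (II)(i) holds with $H=0$ when the joint densities of order at most $2k$ at distinct sites are uniformly bounded. This is the type of condition used by Lu and Tjøstheim (2014), and we call it the nugget case. Positive $H$ admits continuous fields. A Gaussian field satisfies (II)(i) if the conditional variance of $Y(s)$, given the values at distance at least $r\le1$, is bounded below by a multiple of $r^{2H}$. This covers Matérn fields of smoothness $H$ (Pitt 1978; Xiao 2007). Such a field satisfies (II)(ii) if its correlation is $O(r^{-\gamma})$. Assumption (II)(ii) is a quantitative relative of the condition of Castellana and Leadbetter (1986), and $\gamma\le d$ allows long memory.

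Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,k,\alpha,\beta,H,\gamma,M,\mathcal T$, and $K$. They never depend on the design. We put $D=2\max_{t\in\mathcal T}|t|+4$.

## 4. MINIMAX RISK FOR THE JOINT DENSITY FUNCTION

### 4.1 Upper Bound

**Theorem 1.** Under Assumption (III), for every finite design $S$, the estimator $\hat f$ with $\varepsilon=2\varepsilon_S$ satisfies
$$\sup_{P\in\mathcal P}\ \sup_{x\in\mathcal X,\,t\in\mathcal T}E\{\hat f(x;t)-f(x;t)\}^2\le C\varepsilon_S^2 .$$
If $\alpha\le1$, the choice $\varepsilon=2\varepsilon_S(t)$ gives the bound $C\varepsilon_S(t)^2$ at each $t$.

### 4.2 Lower Bound

**Theorem 2.** There is $M_0$, depending only on $d,k,\alpha,\beta,H,\gamma$, and $\mathcal T$, such that the following holds for $M\ge M_0$. For every finite design $S$, every $x\in\mathcal X$, and every $t\in\mathcal T$,
$$\inf_T\sup_{P\in\mathcal P}E\{T-f(x;t)\}^2\ge c\,\varepsilon_S(t)^2,$$
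where the infimum is over all estimators. If $\gamma>d$, this remains true when $\mathcal P$ is restricted to fields with range of dependence at most $4D$.

From now on we assume $M\ge M_0$. Let $R(S)$ be the infimum, over all estimators, of the left side in Theorem 1. The two theorems give our main result.

**Corollary 1.** For every finite design, $R(S)\asymp\varepsilon_S^2$. If $\alpha\le1$, the minimax risk at each single $(x,t)$ is of order $\varepsilon_S(t)^2$.

*Remark.* The estimator uses the four exponents, and we do not address adaptation to them. Like a mixing condition, Assumption (II) bounds dependence only from above. The least favorable fields are non-Gaussian and have a nugget, so a subclass such as the Gaussian fields may allow faster rates. For $\alpha>1$, the bounds are shown to match for the worst $t\in\mathcal T$, not at each $t$.

### 4.3 Consistency

Let $\Delta_S(t,b)$ be the number of cubes of the unit lattice that contain the first site of some $u\in\mathcal U(t,b)$.

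**Corollary 2.** Along any sequence of finite designs, $R(S)\to0$ if and only if
$$\inf_{t\in\mathcal T}\Delta_S(t,b)\to\infty\quad\text{for every }b\in(0,1].$$

Thus every configuration must recur approximately in many separate places. The criterion is the same for all $\alpha,\beta,H$, and $\gamma$.

## 5. ESTIMATION OF THE NONLINEAR KRIGING PREDICTOR

Let $k\ge2$. Fix a measurable $\varphi:\mathbb R\to[-1,1]$ that is not almost everywhere constant on $[-1,1]$. For $x'=(x_2,\dots,x_k)$ put $f_\varphi(x';t)=\int\varphi(y)f(y,x';t)\,dy$, and define $f_1$ in the same way with $\varphi\equiv1$. The best predictor of $\varphi(Y(u_1))$ from the other $k-1$ values is
$$\mu(x';t)=E\{\varphi(Y(u_1))\mid Y(u_j)=x_j,\ j\ge2\}=f_\varphi(x';t)/f_1(x';t),\qquad \bar u=t .$$
An indicator $\varphi$ gives the conditional distribution function. For a process with values in $[-1,1]$, the identity gives the conditional mean.

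*Assumption (I′):* The functions $f_\varphi$ and $f_1$ satisfy the bounds of Assumption (I) on $[-1,1]^{k-1}\times\mathcal T^+$, and $f_1\ge1/M$ there.

Let $\mathcal P'$ be the class defined by (I′) and (II). Define $\varepsilon'_S(t)$ and $\varepsilon'_S$ by (2.4), using $\mathbf h=(1,h,\dots,h)$. With the corresponding weights, form $\hat f_\varphi$ and $\hat f_1$ as in Section 2.2, replacing the first kernel factor by $\varphi(Y(u_1))$ and by 1, respectively. Put $\hat\mu=\hat f_\varphi/(\hat f_1\vee M^{-1})$.

**Theorem 3.** Theorems 1 and 2 and Corollary 1 hold with $\mu,\hat\mu,\mathcal P',\varepsilon'_S(t),\varepsilon'_S$ in place of $f,\hat f,\mathcal P,\varepsilon_S(t),\varepsilon_S$, for $x'\in[-1/2,1/2]^{k-1}$. The constants, including $M_0$, may also depend on $\varphi$.

Since $\varepsilon'_S\le\varepsilon_S$, the upper bounds of the next section apply to kriging as well.

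## 6. ISSUES OF SAMPLING DESIGN

In this section $0\le H<d$. Put $\kappa=(kH-d)_+/(\alpha\vee H\beta)$, and
$$J(\varepsilon)=\begin{cases}\varepsilon^{-\kappa},&kH\ne d,\\1+\log(1/\varepsilon),&kH=d,\end{cases}\qquad
\Psi(V)=\begin{cases}V^{-\min(1,\gamma/d)},&\gamma\ne d,\\(1+\log V)/V,&\gamma=d.\end{cases}$$

### 6.1 Uniformly Scattered Sites

Let $S$ be a Poisson sample of intensity $\lambda$ on a cube of volume $V\ge1$, independent of $Y$. Risks are conditional on $S$. Let $\varepsilon^*\in(0,1]$ solve
$$\varepsilon^2=\Psi(V)+\frac{J(\varepsilon)}V+\frac1{V\lambda^k\varepsilon^{k/\beta+m/\alpha}}, \tag{6.1}$$
with $\varepsilon^*=1$ if there is no solution.

**Theorem 4.** Let $H<d$. Along any sequence of pairs $(V,\lambda)$ for which $\varepsilon^*\to0$, both $\varepsilon_S/\varepsilon^*$ and $\varepsilon^*/\varepsilon_S$ are $O_P(1)$.

When $kH\ne d$ and $\gamma\ne d$, the rate is
$$\varepsilon^*\asymp V^{-\gamma/(2d)}+V^{-1/(2+\kappa)}+(V\lambda^k)^{-1/(2+k/\beta+m/\alpha)} .$$

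*Remark.* For $k=d=2$, the last term of (6.1) is $V/(Nbh)^2$ with $N=\lambda V$. This is the order of the variance in Theorem 3 of Lu and Tjøstheim (2014), if their $A_0$ is taken to be $1/V$. Their sampling density has to be allowed to spread with $N$ in this way. Read literally, their Assumption (II) puts a fixed fraction of the sites, separated by a multiple of their infilling distance $\delta_N$, in a bounded set. Hence $N\delta_N^2=O(1)$, and their condition (IV)(b)(iv) then forces $Nbh\to0$, contrary to (IV)(b)(iii).

### 6.2 The Best Design

Let $\varepsilon_N\in(0,1]$ solve
$$N=\varepsilon^{-2-1/\beta}\{J(\varepsilon)\,\varepsilon^{-d/\alpha}\}^{1-1/k}. \tag{6.2}$$

**Theorem 5.** Let $H<d$.

(a) The infimum of $R(S)$ over all designs with $N$ sites is of order $\varepsilon_N^2$. In particular, if $kH\neq d$,
$$\inf_{\#S=N}R(S)\asymp N^{-2/\{2+1/\beta+(1-1/k)(\kappa+d/\alpha)\}}. \tag{6.3}$$

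(b) If $\gamma>d$, this order is attained, with probability tending to one, by the Poisson design with $V=J(\varepsilon_N)/(2\varepsilon_N^2)$ and $\lambda=N/(2V)$. Here $V\to\infty$, and $\lambda\to\infty$ if $k\ge2$.

(c) Designs confined to a fixed bounded set have $R(S)$ bounded away from zero. Designs with at most $N_0$ sites in every unit cube have
$$R(S)\ge c(N_0)\,N^{-2/(2+k/\beta+m/\alpha)}.$$

Since $\kappa\le k/\beta$, the last bound exceeds $\varepsilon_N^2$ by a power of $N$ whenever $k\ge2$. Expansion and infill are therefore both necessary for optimality.

If $H=0$, the denominator in the exponent of (6.3) is less than $2+1/\beta+d/\alpha$ for all $k$. In this sense a DEI design removes the curse of dimensionality, because a cluster of $\lambda$ sites supplies of order $\lambda^k$ tuples. For $k=2$ this is the economy behind sparse rulers (Eldar et al. 2020). If $H>0$, the same formula for the rate holds while $k<d/H$. Beyond that threshold $\kappa$ grows linearly in $k$, and the curse returns.

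For example, let $d=k=\alpha=\beta=2$, $H=0$, and $\gamma>2$. The best design has $V\asymp N^{2/3}$ and $\lambda\asymp N^{1/3}$. Its risk is of order $N^{-2/3}$ at every lag in $\mathcal T$, which is the rate for a single bivariate density from $N$ independent pairs. Designs of bounded local density cannot improve on $N^{-1/2}$ uniformly over $\mathcal T$.

## 7. THE PROOFS OF THE MAIN THEOREMS

We use two elementary facts repeatedly.

**Lemma 1.** (i) Partition $\mathbb R^n$ by a grid of half-open boxes $Q$ with sides $r_1,\dots,r_n\ge0$, where a side of length 0 is a single point. For a finitely supported measure $w$,
$$\sum_Qw(Q)^2\le(w\otimes w)\{(z,z'):|z_i-z_i'|\le r_i\text{ for all }i\}\le3^n\sum_Qw(Q)^2 .$$

(ii) Let $\Gamma$ be a symmetric matrix, and let $w$ minimize $w^\top\Gamma w$ over probability vectors, with minimum $e$. Then $(\Gamma w)_u\ge e$ for all $u$, with equality where $w_u>0$.

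*Proof.* In (i), the points concerned lie in equal or adjacent boxes, and $2w(Q)w(Q')\le w(Q)^2+w(Q')^2$. For (ii), move $w$ slightly toward the point mass at $u$ to get the inequality. Averaging it against $w$ gives the equality. □

### 7.1 Proofs for Section 4.1

*Proof of Theorem 1.* If the convention $\hat f=0$ applies, then $\varepsilon\ge c$ and the claim follows from $f\le M$. Otherwise, by monotonicity, $n_\varepsilon\ge\varepsilon^{-2}$ at every shape used by the estimator.

Write $Z_u=\prod_jK_h(Y(u_j)-x_j)$. This is bounded by $Ch^{-k}$ and vanishes unless $Y_u$ lies in a fixed cube of side $h$. Partition $(\mathbb R^d)^k$ into unit cubes $Q$, and put $Z_Q=\sum_{u\in Q}w_uZ_u$. By (II)(i),
$$EZ_Q^2\le C\sum_{u,v\in Q}w_uw_vG(u,v).$$
Call two cubes neighbors if their first factors are at distance less than $M$. Among the cubes that contain admissible tuples, each has at most $C$ neighbors. For neighbors we use $2|\operatorname{cov}(Z_Q,Z_{Q'})|\le EZ_Q^2+EZ_{Q'}^2$. For all other pairs we apply (II)(ii) term by term. This gives
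$$\operatorname{var}\tilde f\le C\mathcal E(w)\le C\varepsilon^2 .$$
The $A_l$ are bounded, so $\operatorname{var}\hat f\le C\varepsilon^2$ too.

By (I) and (III), $EZ_u=f(x;\bar u)+O(h^\beta)$. If $\alpha\le1$ or $k=1$, then $f(x;\bar u)=f(x;t)+O(b^\alpha)$. Otherwise, the choice of the $A_l$ gives
$$\sum_lA_l\sum_uw_u(t^{(l)})L(\bar u)=L(t)$$
for every polynomial $L$ of degree at most $p$. Take for $L$ the Taylor polynomial of $f(x;\cdot)$ at $t$. Its remainder is $O(b^\alpha)$ at all the shapes involved. In both cases the bias is $O(h^\beta+b^\alpha)=O(\varepsilon)$. □

### 7.2 A Percolation Lemma

For $h\in(0,1]$ put $h^{(i)}=h\vee2^{-iH}$, $i\ge0$. This sequence starts at 1 and is constant from some index $i^*$ on. Declare each dyadic subcube of $[0,1)^d$ of side $2^{-i}$, $1\le i\le i^*$, open with probability $h^{(i)}/h^{(i-1)}$. Declare each single point open with probability $h/h^{(i^*)}$. All these choices are independent. Let $\Xi$ be the set of open points all of whose cubes are open. Only finitely many points will be considered at a time.

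Then $P(s\in\Xi)=h$ and $P(s,s'\in\Xi)=h^2\tilde g_h(s,s')$. Here $\tilde g_h(s,s)=1/h$. For $s\ne s'$, we have $\tilde g_h(s,s')=1/h^{(i)}$, where $2^{-i}$ is the side of the smallest dyadic cube containing both. In particular,
$$\tilde g_h(s,s')\le g_h(|s-s'|). \tag{7.1}$$

**Lemma 2.** Let $\Xi_1,\dots,\Xi_k$ be independent sets of this kind, with parameters $h_1,\dots,h_k$. Let $F\subset([0,1)^d)^k$ be finite and nonempty. Then there is a probability vector $w$ on $F$ such that
$$P(F\cap(\Xi_1\times\dots\times\Xi_k)\ne\emptyset)\le C/\mathcal E_0(w).$$

*Proof.* Let $w$ minimize the quadratic form of $\Gamma(u,v)=\prod_j\tilde g_{h_j}(u_j,v_j)$, with minimum $e$. Put
$$X=\sum_vw_v\prod_jh_j^{-1}1\{v_j\in\Xi_j\},$$
so that $EX^2=e$.

Order the $j$th projection of $F$ so that the points of each dyadic cube are consecutive. Let $\mathcal A_j(s)$ be generated by the states of the points $s'\le s$ and of the cubes containing them. Let $s''\ge s$. A cube that contains both $s''$ and some $s'\le s$ also contains $s$. Hence, on the event $\{s\in\Xi_j\}$,
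$$h_j^{-1}P(s''\in\Xi_j\mid\mathcal A_j(s))=\tilde g_{h_j}(s,s'').$$
The same holds for the reversed order. For each of the $2^k$ choices $o$ of directions, let $X_u^o$ be the conditional expectation of $X$ given the corresponding fields $\mathcal A_1(u_1),\dots,\mathcal A_k(u_k)$. Every $v\in F$ follows $u$ in all coordinates for at least one $o$. So if $u\in F\cap\prod_j\Xi_j$, Lemma 1(ii) gives
$$\sum_oX_u^o\ge(\Gamma w)_u\ge e .$$
The $k$ filtrations are independent. Applying Doob's inequality once in each coordinate gives the inequality of Cairoli (1970), $E\max_u(X_u^o)^2\le4^kEX^2$. By Markov's inequality, the hitting probability is at most
$$e^{-2}E\Big(\sum_o\max_uX_u^o\Big)^2\le16^k/e .$$

It remains to show that $\mathcal E_0(w)\le Ce$. Regard single points as cubes of side $2^{-\infty}=0$. By telescoping,
$$\tilde g_h(s,s')=\sum_{i\in\{0,\dots,i^*,\infty\}}\delta_i\,1\{s,s'\text{ lie in one dyadic cube of side }2^{-i}\},\qquad\delta_i\ge0 .$$
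Since $h^{(i+1)}\ge2^{-H}h^{(i)}$, we also have $g_h(r)\le2^H\sum_i\delta_i1\{r\le2^{-i}\}$ for $0\le r\le1$. Multiply these expansions over $j$ and apply Lemma 1(i) to each term. This gives $\mathcal E_0(w)\le2^{kH}3^{dk}e$. □

### 7.3 Proofs for Section 4.2

*Proof of Theorem 2.* Fix $x$ and $t$, and put $\varepsilon=\varepsilon_S(t)/2$. Then
$$\varepsilon^2n_\varepsilon(t)<1. \tag{7.2}$$
Take $b$ and $h_j$ from (2.3), and let $a$ be the power of 2 in $(b/4,b/2]$. Fix a $C^\infty$ function $\chi$ supported in $(-1/2,1/2)$, with $|\chi|\le1/2$, $\int\chi=0$, and $\chi(0)>0$. Put $\chi_j(y)=\chi((y-x_j)/h_j)$ and $W_j=[x_j-h_j/2,\,x_j+h_j/2]$.

**Step 1 (Construction).** For $0\le\theta\le\varepsilon/4$ we define a stationary law $P_\theta$. The random ingredients are independent unless stated otherwise.

*Germs.* The germs are the points of a unit-rate Poisson process that have no other point within distance $D$ (Matérn 1960). Their intensity is a constant $\lambda_0>0$. Each germ $z$ receives a vector $\omega_z\in[-1/4,1/4]^{dk}$ with a fixed $C^\infty$ density. It carries the $k$ cubes
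$$Q_{z,j}=z+t_j+a\omega_{z,j}+[0,1)^d,\qquad j=1,\dots,k.$$
All these cubes are disjoint. Each $Q_{z,j}$ contains its own translated percolation set $\Xi_{z,j}$, with parameter $h_j$. Split $Q_{z,j}$ into subcubes $Q_{z,j,q}$ of side $a$, using the same labels $q$ for every $j$. We say that $u$ is *matched* with $z$ if $u\in\prod_jQ_{z,j,q}$ for some $q$. In that case $|\bar u-t|\le3a/2\le b$.

*Background.* Start from a uniformly shifted unit grid. Given the grid of side $2^i$, form the grid of side $2^{i+1}$ by grouping its cubes in one of the $2^d$ possible ways, chosen at random. Let $B_i(s)$ be the cube of side $2^i$ containing $s$. Let $\eta_{i,B}$ be independent variables with density $\frac{15}{16}(1-y^2)^2$ on $[-1,1]$. Put
$$\zeta(s)=\sum_{i\ge0}\rho_i\eta_{i,B_i(s)},$$
where $\rho_i$ is proportional to $2^{-i\gamma/2}$ and $\sum_i\rho_i=1/4$. Then $|\zeta|\le1/4$, $E\zeta=0$, and
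$$0\le\operatorname{cov}(\zeta(s),\zeta(s'))\le C\psi(|s-s'|).$$

*Signs.* Given $\zeta$, the germs receive independent types $\tau_z\in\{-1,1\}$ with means $\theta+\zeta(z)$. Independently for each $(z,q)$, draw the group of signs $(\xi_{z,1,q},\dots,\xi_{z,k,q})$ uniformly among those with product $\tau_z$. Any $k-1$ signs of a group are independent and uniform, whatever the type.

*Values.* Given all of the above, the $Y(s)$ are independent. Outside the cubes $Q_{z,j}$ they are uniform on $[-1,1]$. For $s\in Q_{z,j,q}$, write $I=1\{s\in\Xi_{z,j}\}$ and $\xi=\xi_{z,j,q}$. Then $Y(s)$ has density
$$\frac I{2h_j}\{1+\xi\chi_j(y)\}1_{W_j}(y)+\frac{2-I}{2(2-h_j)}1_{[-1,1]\setminus W_j}(y). \tag{7.3}$$

We use only three properties of (7.3):

- it is at most $1+I/h_j$;
- it does not involve $\xi$ when $I=0$;
- its average over $I$ is $\frac12\{1+\xi\chi_j(y)\}$ on $[-1,1]$.

**Step 2 (Membership of $\mathcal P$).** No cube $Q_{z,j}$ contains two points of an admissible tuple $u$. We may therefore average (7.3) over the indicators independently, and then expand the product of the $k$ densities. Given the types, a nonempty product of signs has mean zero unless it is a complete group, in which case it equals the type. Hence the density of $Y_u$ given $\zeta$, on $[-1,1]^k$, is
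$$2^{-k}\Big[1+\sum_\pi\prod_j\chi_j(y_{\pi(j)})\int\{\theta+\zeta(z)\}\,\Lambda_{u_\pi}(dz)\Big]. \tag{7.4}$$
Here $\pi$ runs over permutations, $u_\pi=(u_{\pi(1)},\dots,u_{\pi(k)})$, and $\Lambda_u$ is the intensity measure of the germs matched with $u$.

Each $\Lambda_{u_\pi}$ is supported within distance $D$ of $u_1$. Summing over the $a^{-d}$ labels $q$ and rescaling shows that $\Lambda_u$ has mass $\lambda_0\Lambda((u-t)/a)$, where
$$\Lambda(v)=E\operatorname{Leb}\{s\in\mathbb R^d:v_j-\omega_j-s\in[0,1)^d\text{ for all }j\}.$$
The function $\Lambda$ is the convolution of a bounded function with the density of $\omega$, so all its derivatives are bounded. It is unchanged by a common translation of the $v_j$. It satisfies $\Lambda(0)\ge2^{-d}$, and it vanishes unless $|v_i-v_j|\le3/2$ for all $i,j$.

Averaging (7.4) over $\zeta$, we find the $k$-point density under $P_\theta$:
$$f^\theta(y;t')=2^{-k}\Big[1+\theta\lambda_0\sum_\pi\Lambda\Big(\frac{t'_\pi-t}a\Big)\prod_j\chi_j(y_{\pi(j)})\Big]. \tag{7.5}$$
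Since $\theta\le h^\beta=b^\alpha\le(4a)^\alpha$, Assumption (I) holds for large $M$.

At $t'=t$ only the identity permutation contributes. Indeed, for a contributing $\pi$ the vectors $t_{\pi(j)}-t_j$ lie within distance 1 of each other and sum to zero. Each therefore has norm at most 1, which forces $\pi(j)=j$. Consequently,
$$f^\theta(x;t)-f^0(x;t)\ge c\theta. \tag{7.6}$$

For (II)(i), let $|u-v|\le1$, and condition on the germs, the vectors $\omega_z$, and the signs. Different pairs $\{u_j,v_j\}$ meet different cubes, so their values are independent. Each single value has density at most 2. By (7.1) and the first property of (7.3), the values at distinct sites $u_j,v_j$ have joint density at most
$$3+1/\sigma(|u_j-v_j|)\le4/\sigma(|u_j-v_j|).$$
The probability that both lie in the $j$th interval is thus at most $4\ell_j^2/\{\ell_j\vee\sigma(|u_j-v_j|)\}$. This proves (II)(i) for $M\ge4^k$.

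For (II)(ii), note that given $\zeta$ the field has range of dependence at most $4D$. Hence $Y_u$ and $Y_v$ are conditionally independent if $|u_1-v_1|>6D$. By (7.4), $E\{\Phi(Y_u)\mid\zeta\}$ is a constant plus the integral of $\zeta$ against a nonrandom signed measure. That measure has total variation at most $C\prod_j\ell_j$ and is supported within distance $D$ of $u_1$. The covariance bound for $\zeta$ now gives (II)(ii). Thus $P_\theta\in\mathcal P$ for $M\ge M_0$.

**Step 3 (Information in the data).** Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over independent components and is not increased by a common randomization. It is also at most the average of its conditional values, given a variable with the same law under $P$ and $P'$. We show that the laws of the data satisfy
$$\mathsf H^2(P_0,P_\theta)\le C\theta^2n_\varepsilon(t). \tag{7.7}$$
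It suffices to prove this conditionally on the germs, the vectors $\omega_z$, and the grids, which we now fix.

Let $F_z\subset\mathcal U(t,b)$ be the set of tuples in $S^k$ matched with $z$. Call $z$ *active* if $F_z$ meets $\prod_j\Xi_{z,j}$, and let $p_z$ be the probability of this event. The data involve the sign $\xi_{z,j,q}$ only if $S\cap\Xi_{z,j}\cap Q_{z,j,q}\ne\emptyset$. For an inactive germ, at most $k-1$ signs of each group are involved, and their law does not depend on $\tau_z$. So, given the percolation sets, the data are a randomization of the types of the active germs, and this randomization does not depend on $\theta$.

Let $\mathcal Z$ be the finite set of germs with $F_z\ne\emptyset$. If it is empty, the two conditional laws coincide. Otherwise, define on $\mathcal Z$
$$\Gamma(z,z')=\frac{1\{z=z'\}}{p_z}+\sum_i\rho_i^2\,1\{B_i(z)=B_i(z')\}.$$
Let $\nu$ minimize $\nu^\top\Gamma\nu$ over probability vectors, with minimum
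$$e=\sum_z\frac{\nu_z^2}{p_z}+\sum_i\rho_i^2\sum_B\nu(B)^2, \tag{7.8}$$
where the inner sum is over the cubes of side $2^i$.

We claim that every $\nu_z$ is positive. Suppose $\nu_z=0$. Choose $z'$ in the support of $\nu$ that shares a cube with $z$ at the lowest possible level $i_0\le\infty$. Then $\nu(B_i(z))=0$ for $i<i_0$, and $B_i(z)=B_i(z')$ for $i\ge i_0$, because the grids are nested. Hence $(\Gamma\nu)_z<(\Gamma\nu)_{z'}=e$, contrary to Lemma 1(ii).

It follows that $(\Gamma\nu)_z=e$ for all $z\in\mathcal Z$. Equivalently,
$$\theta=r_z+\sum_i\rho_i\,\frac{\theta\rho_i\nu(B_i(z))}e,\qquad r_z=\frac{\theta\nu_z}{p_ze}\in[0,\theta]. \tag{7.9}$$
Let $P'$ be the law of the data when the types in $\mathcal Z$ have means $\zeta(z)+r_z$.

To compare $P_0$ with $P'$, condition on $\zeta$ and the percolation sets. All the means lie in $[-1/4,1/2]$, so an active germ contributes at most $r_z^2$ to $\mathsf H^2$. Therefore
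$$\mathsf H^2(P_0,P')\le\sum_zp_zr_z^2=\frac{\theta^2}{e^2}\sum_z\frac{\nu_z^2}{p_z}.$$

By (7.9), $P_\theta$ arises from the construction of $P'$ when each $\eta_{i,B}$ is shifted by $\theta\rho_i\nu(B)/e$. The square root of the density of $\eta_{i,B}$ has a square-integrable derivative, so a shift by $r$ contributes at most $Cr^2$. Therefore
$$\mathsf H^2(P',P_\theta)\le\frac{C\theta^2}{e^2}\sum_i\rho_i^2\sum_B\nu(B)^2 .$$
By the triangle inequality and (7.8), $\mathsf H^2(P_0,P_\theta)\le C\theta^2/e$.

It remains to compare $1/e$ with the capacity. The kernel $G$ is unchanged when each coordinate of both tuples is translated by a fixed vector. Lemma 2 thus gives probability vectors $w^z$ on $F_z$ with $\mathcal E_0(w^z)\le C/p_z$. Put $w=\sum_z\nu_zw^z$, a probability vector on $\mathcal U(t,b)$. Tuples matched with different germs have $|u_1-v_1|>1$, so
$$\mathcal E_0(w)\le C\sum_z\nu_z^2/p_z .$$
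For $u\in F_z$ and $v\in F_{z'}$,
$$\psi(|u_1-v_1|)\le C\psi(|z-z'|)\le C\sum_i\rho_i^2\,1\{|z-z'|\le2^i\}.$$
Applying Lemma 1(i) to each grid, we obtain $1/n_\varepsilon(t)\le\mathcal E(w)\le Ce$. This proves (7.7).

**Step 4 (Conclusion).** Take $\theta$ to be a small constant multiple of $\varepsilon$. By (7.2) and (7.7), $\mathsf H^2(P_0,P_\theta)\le1/4$. Le Cam's two-point bound (Tsybakov 2009, chap. 2) states that the larger of the two mean squared errors is then at least a universal constant times the squared difference of the targets. The theorem follows from (7.6).

If $\gamma>d$, repeat the argument with all $\rho_i=0$. The fields then have range of dependence at most $4D$. Only the bound on the second term of $\mathcal E(w)$ changes. Since the germs are separated and $\gamma>d$,
$$\sum_{z,z'}\nu_z\nu_{z'}\psi(|z-z'|)\le C\sum_z\nu_z^2\le Ce.\qquad\square$$

### 7.4 Proofs for Sections 4.3 and 5

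*Proof of Corollary 2.* Write $\Delta=\Delta_S(t,b)$. The second term in (2.1) is at least $2^{-\gamma}/\Delta$, by the Cauchy–Schwarz inequality. Hence
$$n(t;b,\mathbf h)\le2^\gamma\Delta_S(t,b). \tag{7.10}$$
Suppose $\varepsilon_S\to0$, and fix $b$. Eventually $(2\varepsilon_S)^{1/\alpha}\le b$, and then $\Delta_S(t,b)\ge2^{-\gamma}(2\varepsilon_S)^{-2}$ for all $t$.

Conversely, fix $\varepsilon$, and put equal weights on one tuple from each of the $\Delta$ cubes. For every $r\ge1$, the energy is at most $\psi(r)+C(h^{-k}+r^d)/\Delta$. So $\inf_tn_\varepsilon(t)\to\infty$ for each fixed $\varepsilon$, and $\varepsilon_S\to0$. □

*Proof of Theorem 3.* The proof of Theorem 1 applies to $\hat f_\varphi$ and $\hat f_1$, with the first interval in (II) equal to $\mathbb R$, so that $\ell_1=h_1=1$. The upper bounds then follow from
$$|\hat\mu-\mu|\le M|\hat f_\varphi-f_\varphi|+M|\hat f_1-f_1| .$$

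For the lower bound, take $h_1=1$ in Section 7.3, so that $\Xi_{z,1}=Q_{z,1}$. Choose a fixed $C^\infty$ function $\chi_1$ supported in $(-1,1)$, with $|\chi_1|\le1/2$, $\int\chi_1=0$, and $\int\varphi\chi_1>0$. It exists because $\varphi$ is not almost everywhere constant. For $j=1$, replace (7.3) by $\frac12(1+\xi\chi_1)$ on $[-1,1]$. The three properties of (7.3) still hold, and hence so do (II), (7.5), and (7.7).

Integrating (7.5) over $y_1$ shows that $f_1\equiv2^{-(k-1)}$ and that (I′) holds. It also shows that the values of $\mu(x';t)$ under $P_\theta$ and $P_0$ differ by at least $c\theta$. Step 4 completes the proof. □

### 7.5 Proofs for Section 6

Use the bandwidths (2.3), suppose $b\le1/4$, and write $J=J(\varepsilon)$. We have $g_h(r+b)\asymp(r+\varepsilon^{1/(\alpha\vee H\beta)})^{-H}$. Hence
$$J\asymp\int_{|s|\le1}g_h(|s|+b)^k\,ds,\qquad b^dg_h(b)^k\le CJ,\qquad J\le Ch^{-k}. \tag{7.11}$$

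**Lemma 3.** Let $w$ be a probability vector on $\mathcal U\subset\mathcal U(t,b)$, and suppose that all the first sites lie in a cube of volume $V\ge1$. Then
$$\mathcal E_0(w)\ge h^{-k}/\#\mathcal U,\qquad\mathcal E_0(w)\ge cJ/V,\qquad\mathcal E(w)\ge c\Psi(V).$$

*Proof.* The first bound comes from the diagonal terms. By Lemma 1(i) and the Cauchy–Schwarz inequality,
$$(w\otimes w)\{|u_1-v_1|\le r\}\ge cr^d/V,\qquad 0<r\le V^{1/d}.$$
So for any nonincreasing $\Phi\ge0$ that vanishes beyond $V^{1/d}$,
$$\sum_{u,v}w_uw_v\Phi(|u_1-v_1|)\ge cV^{-1}\int\Phi(|s|)\,ds .$$
Since $|u-v|\le|u_1-v_1|+2b$, the choice $\Phi(r)=g_h(r+2b)^k1\{r\le1/2\}$ gives the second bound. The choice $\Phi(r)=\psi(r)1\{r\le V^{1/d}\}$ gives the third. □

**Lemma 4.** Put $\Upsilon=J+(\lambda^kh^kb^m)^{-1}$. There is a constant $C_1$ with the following property. Sample a cube $B$ of volume $C_1\Upsilon$ by a Poisson process of intensity $\lambda$, and fix $t\in\mathcal T$. With probability at least $1/2$, there is a probability vector $w$ on $\mathcal U(t,b)$ with $\mathcal E_0(w)\le1$, all of whose first sites lie in the concentric cube of half the side.

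*Proof.* Take $C_1\ge(4D)^d$. Every near-copy of $t$ whose first site is in the smaller cube then lies in $B$. Let $T$ be the number of such tuples in the sample. Let $T'$ be the sum of $G(u,v)$ over ordered pairs of them. Then $ET\asymp C_1\Upsilon\lambda^kb^m$.

For $|s|\le1$,
$$\int_{|s'-s|\le4b}g_h(|s'|)\,ds'\le Cb^dg_h(|s|+b). \tag{7.12}$$
For $|s|\ge8b$ this holds pointwise. For $|s|<8b$ it follows from $H<d$.

We compute $ET'$ by the Mecke formula. Tuples with $|u-v|\le1$ can share sites only through equalities $u_j=v_j$. Fix $u$, and consider the contribution of the tuples $v$.

- If $v$ shares no site with $u$, put $s=v_1-u_1$. Each $v_j-u_j$ is within $2b$ of $s$. By (7.11) and (7.12), the contribution is at most
$$C\lambda^k\int_{|s|\le1}g_h(|s|)\{b^dg_h(|s|+b)\}^{k-1}ds\le C\lambda^kb^mJ .$$
- If $v$ shares $i\ge1$ sites with $u$, then $|v-u|\le4b$. The contribution is at most
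$$Ch^{-i}\{\lambda b^dg_h(b)\}^{k-i}\le C\big[h^{-k}+\{\lambda b^dg_h(b)\}^k\big]\le C\lambda^kb^m\Upsilon .$$

Hence $ET'\le C(ET)^2/C_1$.

Split $T$ into the counts $T_Q$ in the unit cubes $Q$ of $(\mathbb R^d)^k$. Each count is independent of all but boundedly many others, and $G\ge1$ within a cube. Therefore
$$\operatorname{var}T\le C\sum_QET_Q^2\le C\,ET' .$$
For large $C_1$, Chebyshev's and Markov's inequalities show that $T\ge ET/2$ and $T'\le4ET'$ with probability at least $1/2$. On this event, equal weights have local energy $T'/T^2\le C/C_1\le1$. □

*Proof of Theorem 4.* Take $\varepsilon=\varepsilon^*$, so that $\varepsilon^2=\Psi(V)+\Upsilon/V$.

Fix $t$ and $\delta\in(0,1)$. By Markov's inequality, $\#\mathcal U(t,b)\le CV\lambda^kb^m/\delta$ with probability at least $1-\delta$. On this event Lemma 3 gives $n_\varepsilon(t)\le C/(\delta\varepsilon^2)$. By monotonicity, $\varepsilon_S\ge c\sqrt\delta\,\varepsilon$.

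For the other direction, pack the domain with a lattice of $n_B\asymp V/\Upsilon\ge\varepsilon^{-2}$ blocks of volume $L^d=C_1\Upsilon$. For fixed $t$, call a block good if the event in Lemma 4 occurs in it. The blocks are independent. By Hoeffding's inequality, at least $n_B/4$ are good, except with probability $\exp(-n_B/8)$.

Let $w$ be the average of the vectors of the good blocks. First sites in blocks that are $i\ge1$ lattice steps apart are at distance at least $iL/2>1$. Hence
$$\mathcal E(w)\le\frac C{n_B}\Big\{1+\sum_{1\le i\le V^{1/d}/L}i^{d-1}(iL)^{-\gamma}\Big\}\le C\Big\{\frac\Upsilon V+\Psi(V)\Big\}=C\varepsilon^2. \tag{7.13}$$
Apply this at each point of a $b$-net of $\mathcal T$ with at most $Cb^{-m}$ points. The total failure probability is at most $Cb^{-m}\exp(-c\varepsilon^{-2})$, which tends to zero. If $|t-t'|\le b$, then $\mathcal U(t,2b)\supset\mathcal U(t',b)$. Thus $n(t;2b,\mathbf h)\ge c\varepsilon^{-2}$ for all $t\in\mathcal T$. By monotonicity, $\varepsilon_S\le C\varepsilon$ with probability tending to one. □

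*Proof of Theorem 5.* Since $N^{-k/2}\le\varepsilon_S\le1$, we may assume that $N$ is large. Take $\varepsilon=\varepsilon_N$.

We first prove the lower bound in (a). Let $S$ be any design with $N$ sites. For a cube $Q$ of the unit lattice in $\mathbb R^d$, let $\mathcal U_Q(t)$ consist of the tuples in $\mathcal U(t,b)$ with $u_1\in Q$. Let $N_Q$ be the number of sites within distance $D$ of $Q$, so that $\sum_QN_Q\le CN$.

Discard the terms of $\mathcal E_0$ that involve two different cubes, and apply Lemma 3 within each cube. The Cauchy–Schwarz inequality then gives
$$n_\varepsilon(t)\le C\sum_Q\min\{J^{-1},\,h^k\#\mathcal U_Q(t)\}\le ChJ^{-(1-1/k)}\sum_Q\{\#\mathcal U_Q(t)\}^{1/k}.$$
A given tuple belongs to $\mathcal U(t,b)$ for at most a fraction $Cb^m$ of the $t\in\mathcal T$. So the average of $\#\mathcal U_Q(t)$ over $\mathcal T$ is at most $Cb^mN_Q^k$. By Jensen's inequality and (6.2), some $t$ satisfies
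$$n_\varepsilon(t)\le CNh\,(b^d/J)^{1-1/k}=C\varepsilon^{-2}.$$
Hence $\varepsilon_S\ge c\varepsilon_N$.

Now take $V$ and $\lambda$ as in (b). By (6.2), $\lambda^kh^kb^m=1/J$. Thus $\Upsilon=2J$ and $\Upsilon/V=4\varepsilon^2$. If $\gamma>d$, then $\Psi(V)\le2\varepsilon^2$, and the argument leading to (7.13) gives $\varepsilon_S\le C\varepsilon_N$ with probability tending to one. If $\gamma\le d$, translate the blocks of that argument so far apart that $\psi\le\varepsilon^2$ between different blocks. The energy is then at most $C/n_B+\varepsilon^2\le C\varepsilon^2$, with the same conclusion.

The sample has at most $N$ sites with probability tending to one, and adding sites cannot increase $\varepsilon_S$. Finally, $V\to\infty$, and $\lambda\ge cb^{-m/k}$ by (7.11). With Corollary 1, this proves (a) and (b).

The first claim of (c) follows from (7.10). For the second, let $\varepsilon\in(0,1]$ be arbitrary. The diagonal terms give $n_\varepsilon(t)\le h^k\#\mathcal U(t,b)$. Averaging over $t$ as above,
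$$\inf_tn_\varepsilon(t)\le Ch^kb^m\sum_QN_Q^k\le C(N_0)\,N\varepsilon^{k/\beta+m/\alpha}.$$
Hence $\varepsilon_S\ge c(N_0)N^{-1/(2+k/\beta+m/\alpha)}$. □

## REFERENCES

Blanke, D., and Pumo, B. (2003), "Optimal Sampling for Density Estimation in Continuous Time," *Journal of Time Series Analysis*, 24, 1–23.

Bosq, D. (1997), "Parametric Rates of Nonparametric Estimators and Predictors for Continuous Time Processes," *The Annals of Statistics*, 25, 982–1000.

Cai, T. T., and Yuan, M. (2011), "Optimal Estimation of the Mean Function Based on Discretely Sampled Functional Data: Phase Transition," *The Annals of Statistics*, 39, 2330–2355.

Cairoli, R. (1970), "Une inégalité pour martingales à indices multiples et ses applications," in *Séminaire de Probabilités IV*, Berlin: Springer, pp. 1–27.

Castellana, J. V., and Leadbetter, M. R. (1986), "On Smoothed Probability Density Estimation for Stationary Processes," *Stochastic Processes and Their Applications*, 21, 179–193.

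Dette, H., and Hu, Q. (2026), "Mean Estimation in Spatial Functional Data," arXiv:2610.31949.

Eldar, Y. C., Li, J., Musco, C., and Musco, C. (2020), "Sample Efficient Toeplitz Covariance Estimation," in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, pp. 378–397.

Evans, W., Kenyon, C., Peres, Y., and Schulman, L. J. (2000), "Broadcasting on Trees and the Ising Model," *The Annals of Applied Probability*, 10, 410–433.

Gaïffas, S. (2005), "Convergence Rates for Pointwise Curve Estimation With a Degenerate Design," *Mathematical Methods of Statistics*, 14, 1–27.

Hall, P., and Patil, P. (1994), "Properties of Nonparametric Estimators of Autocovariance for Stationary Random Fields," *Probability Theory and Related Fields*, 99, 399–424.

Hallin, M., Lu, Z., and Tran, L. T. (2004), "Local Linear Spatial Regression," *The Annals of Statistics*, 32, 2469–2500.

Hu, Q., and Dette, H. (2026), "Covariance Estimation in Spatial Functional Data: From Sparse to Dense Sampling," arXiv:2612.41558.

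Journel, A. G. (1983), "Nonparametric Estimation of Spatial Distributions," *Mathematical Geology*, 15, 445–468.

Kartsioukas, R., Stoev, S., and Hsing, T. (2023), "Spectral Density Estimation of Function-Valued Spatial Processes," arXiv:2302.02247.

Khoshnevisan, D. (2002), *Multiparameter Processes: An Introduction to Random Fields*, New York: Springer.

Kurisu, D. (2022), "Nonparametric Regression for Locally Stationary Random Fields Under Stochastic Sampling Design," *Bernoulli*, 28, 1250–1275.

Lahiri, S. N. (1996), "On Inconsistency of Estimators Based on Spatial Data Under Infill Asymptotics," *Sankhyā*, Series A, 58, 403–417.

Levina, E., and Bickel, P. J. (2006), "Texture Synthesis and Nonparametric Resampling of Random Fields," *The Annals of Statistics*, 34, 1751–1773.

Lu, Z., and Tjøstheim, D. (2014), "Nonparametric Estimation of Probability Density Functions for Irregularly Observed Spatial Data," *Journal of the American Statistical Association*, 109, 1546–1564.

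Lyons, R. (1992), "Random Walks, Capacity and Percolation on Trees," *The Annals of Probability*, 20, 2043–2088.

Matérn, B. (1960), *Spatial Variation*, Meddelanden från Statens Skogsforskningsinstitut, 49, No. 5.

Peres, Y. (1996), "Intersection-Equivalence of Brownian Paths and Certain Branching Processes," *Communications in Mathematical Physics*, 177, 417–434.

Pitt, L. D. (1978), "Local Times for Gaussian Vector Fields," *Indiana University Mathematics Journal*, 27, 309–330.

Salisbury, T. S. (1996), "Energy, and Intersections of Markov Chains," in *Random Discrete Structures*, New York: Springer, pp. 213–225.

Tran, L. T. (1990), "Kernel Density Estimation on Random Fields," *Journal of Multivariate Analysis*, 34, 37–53.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Xiao, Y. (2007), "Strong Local Nondeterminism and Sample Path Properties of Gaussian Random Fields," in *Asymptotic Theory in Probability and Statistics With Applications*, Beijing: Higher Education Press, pp. 136–176.

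Zimmerman, D. L. (2006), "Optimal Network Design for Spatial Prediction, Covariance Parameter Estimation, and Empirical Prediction," *Environmetrics*, 17, 635–652.
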